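\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\move}[1]{\xrightarrow{#1}}
\newcommand{\true}{\mathit{tt}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\uU}{\mathsf{U}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\val}{\mathit{val}}
\newcommand{\cone}{\mathit{cone}}
\newcommand{\Al}{\mathit{Al}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\enc}{\mathit{enc}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{Almost Linear B\"uchi Automata\\ Can Require Exponentially Long Formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
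  Babiak, \v{R}eh\'ak, and Strej\v{c}ek proved that almost linear B\"uchi
  automata (ALBA) have the same expressive power as the LTL fragment LIO.
  Their translation of ALBA into LIO can produce exponentially long formulae.
  We show that this is unavoidable, even if the target is the whole of
  future-time LTL. Here length is the size of the syntax tree, with
  connectives $\neg,\wedge,\vee$. For each $n$ we construct a linear B\"uchi
  automaton with $3n+2$ states over $O(n)$ letters such that every equivalent
  LTL formula contains a certain proposition at least $2^n$ times. This
  number is exact. When the target is LIO, two letters suffice: we give
  linear automata with $O(n)$ states that have equivalent LTL formulae of
  length $O(n)$, but no equivalent LIO formula shorter than $2^n$.
\end{abstract}

\section{Introduction}

Linear temporal logic (LTL) and B\"uchi automata are the two usual ways of
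writing down a property for a model checker. An exact match between a fragment
of the logic and a class of automata lets us choose whichever form is more
convenient, provided that the change of form is affordable. Babiak,
\v{R}eh\'ak, and Strej\v{c}ek~\cite{BRS09,BRS12} found such a match between
the fragment \emph{LIO} and \emph{almost linear B\"uchi automata (ALBA)}, in
which every strongly connected component except the terminal ones is a single
state. Their translation of ALBA into LIO unfolds the automaton into a tree.
It writes down the formula of a state once for every loop-free path leading to
that state, so the result can be exponentially long.

This looks wasteful. The translation makes almost no use of conjunction and
negation, and one could also leave LIO and put temporal formulae on the left of
\emph{until}. We prove that none of this removes the exponential. We construct
linear automata with $3n+2$ states over $O(n)$ letters for which every
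equivalent LTL formula has at least $2^n$ occurrences of one proposition. The
translation of~\cite{BRS09}, applied to transitions labelled by propositional
formulae, uses exactly $2^n$ occurrences. Throughout the paper, LTL has the
syntax used in~\cite{BRS09}: it has future modalities only, bi-implication is
not a primitive, and subformulae are not shared.

The alphabet of these automata grows with $n$. Our second result shows that for
LIO an exponential bound holds already over a single atomic proposition. The
languages used there have both linear automata and LTL formulae of size $O(n)$,
so the blow-up is caused by the restricted syntax of LIO.

\paragraph{Related work}
The closest work is that of Boker, Lehtinen, and Sickert~\cite{BLS22} on
translations of automata into LTL. For a unary alphabet they show that the
blow-up is linear for deterministic, quadratic for nondeterministic, and
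exponential for alternating automata. Their lower bounds also apply when
subformulae are shared. We know of no published superpolynomial lower bound on
the length of LTL formulae in terms of the size of nondeterministic automata,
whether linear or not. The classical exponential lower bounds for
LTL~\cite{EVW02,LMS02} are obtained from languages that need doubly exponential
B\"uchi automata, and so they say nothing about languages with small automata.

Direct arguments about formula size often use the games of Adler and
Immerman~\cite{AI03}. Games and proof systems of this kind give exponential
bounds for modal and branching-time logics~\cite{FHIK13,BKS24,Pfa26}, and for
LTL without until~\cite{GMM24}. The proof of our Lemma~\ref{lem:trace} follows
a difference between two words down the syntax tree, as is done in such games.
Our main argument starts instead from the well-known view of a formula as an
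aperiodic automaton reading words backwards~\cite{CPP93,Wil99}.
Lemmas~\ref{lem:aper} and~\ref{lem:absorb} are standard facts about such
automata, which we prove in the form needed here.

\medskip
Section~\ref{sec:LTL} fixes the notation for LTL and develops our tools for
evaluating formulae. Section~\ref{sec:BA} recalls ALBA and their translation
into LIO. The lower bounds are proved in Section~\ref{sec:toLTL}
(ALBA~$\rightarrow$~LTL) and Section~\ref{sec:toLIO} (ALBA~$\rightarrow$~LIO
over two letters). Section~\ref{sec:concl} lists the remaining questions.

\section{Linear temporal logic (LTL)}\label{sec:LTL}

Formulae of LTL are generated by the grammar
\[
  \varphi~::=~\true\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid
  \varphi\wedge\varphi\mid\F\varphi\mid\G\varphi\mid\X\varphi\mid
  \varphi\U\varphi,
\]
where $p$ is an atomic proposition. They have the usual semantics over infinite
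words, whose letters are subsets of a finite set of propositions. The
\emph{nodes} of $\varphi$ are the nodes of its syntax tree, that is, the
occurrences of its subformulae. The root is the highest node. The
\emph{length} $|\varphi|$ is the number of nodes.

\subsection{The LIO fragment}

We write $\LTL()$ for the formulae without modalities, and $\LTL(\F,\G)$ for
those without $\X$ and $\uU$. The fragment LIO~\cite{BRS09} is the least set
that contains $\LTL(\F,\G)$, is closed under $\vee$, $\wedge$, and $\X$, and
contains $\alpha\U\varphi$ whenever it contains $\varphi$ and
$\alpha\in\LTL()$.

\subsection{Evaluation of formulae}\label{ssec:eval}

Fix an LTL formula $\varphi$ and put $m=|\varphi|$. A \emph{valuation} assigns
$0$ or $1$ to each node. Valuations are ordered pointwise. An infinite word $w$
determines a valuation $\val(w)$ as follows. A node in the scope of an even
number of negations gets the truth value of its subformula on $w$. Any other
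node gets the opposite of this truth value.

Recall the expansion laws
\[
  \F\psi\equiv\psi\vee\X\F\psi,\qquad
  \G\psi\equiv\psi\wedge\X\G\psi,\qquad
  \psi\U\psi'\equiv\psi'\vee(\psi\wedge\X(\psi\U\psi')).
\]
They provide, for each node $\nu$ and letter $e$, a Boolean function called the
\emph{rule} of $\nu$ for $e$. It computes $\val(ew)(\nu)$ from the values of
the children of $\nu$ in $\val(ew)$ and the values of $\nu$ and its children in
$\val(w)$. \emph{Every rule is monotone.} Indeed, the rule of a leaf is a
constant, a negation node copies the value of its child, and a node under an
odd number of negations uses the dual of the usual monotone rule.

We will also run these rules while holding some nodes at fixed values.

\begin{definition}
  A \emph{pinning} is a partial function $\kappa$ from nodes to $\{0,1\}$.
  Nodes in its domain are \emph{pinned}. Given a letter $e$ and a valuation
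  $\sigma$ extending $\kappa$, we compute the valuation $e\cdot_\kappa\sigma$
  from the leaves upwards. At a node $\nu$, the rule for $e$ is applied to the
  new values of the children and the old values in $\sigma$. The result is the
  \emph{proposed} value of $\nu$.
  \begin{itemize}
  \item If $\nu$ is not pinned, its new value is the proposed one.
  \item If $\nu$ is pinned, its new value is $\kappa(\nu)$. If the proposed
    value is different, then $\nu$ \emph{raises an alarm}.
  \end{itemize}
\end{definition}

A finite word is processed from right to left, so that
$(yy')\cdot_\kappa\sigma=y\cdot_\kappa(y'\cdot_\kappa\sigma)$. The resulting
sequence of valuations, including the initial one, is the \emph{$\kappa$-run}
from $\sigma$ on the word. For the empty pinning we speak of the \emph{free
run} and write $y\cdot\sigma$. Thus $y\cdot\val(w)=\val(yw)$.

The next two notions are relative to a pinning. A set $K$ of nodes is
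\emph{closed} if every child of a node of $K$ is pinned or belongs to $K$. The
set $\cone(\nu)$ consists of the unpinned proper descendants of $\nu$ that have
no pinned node strictly between them and $\nu$. Both $\cone(\nu)$ and
$\cone(\nu)\cup\{\nu\}$ are closed, and distinct pinned nodes have disjoint
cones. Induction along the computation gives two basic properties.
\begin{itemize}
\item[(M)] In $\kappa$-runs on a fixed word, the proposed and actual values of
  the nodes of a closed set $K$ depend only on the initial values on $K$, and
  they depend on them monotonically.
\item[(A)] A $\kappa$-run raises no alarm iff all pinned nodes keep their values
  in the free run from the same valuation on the same word. In that case the
  two runs coincide.
\end{itemize}

\begin{lemma}\label{lem:aper}
  For every finite word $y$, pinning $\kappa$, and valuation $\sigma$ extending
  $\kappa$, we have $y^{m+1}\cdot_\kappa\sigma=y^m\cdot_\kappa\sigma$.
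\end{lemma}
\begin{proof}
  Let leaves have height $1$. We show by induction that a node $\nu$ of height
  $h$ has the same value in all $y^k\cdot_\kappa\sigma$ with $k\ge h$. This is
  clear if $\nu$ is pinned. Otherwise, the values of the proper descendants of
  $\nu$ do not depend on $k$ for $k\ge h-1$. From then on, each further copy of
  $y$ transforms the value of $\nu$ by one fixed monotone function
  $g:\{0,1\}\to\{0,1\}$. Every such function satisfies $g\circ g=g$.
\end{proof}

\begin{lemma}\label{lem:absorb}
  Let $N$ be a set of finite words that is closed under concatenation and
  contains the empty word and some nonempty word. There is a nonempty $z\in N$
  such that, for every $y\in N$, the words $zyz$ and $z$ act identically on
  valuations under every pinning.
\end{lemma}
\begin{proof}
  Let words act on the finite set of all pairs $(\kappa,\sigma)$ with $\sigma$
  extending $\kappa$. Take a nonempty word of $N$ whose image has the least
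  size, and let $z$ be its $m$-th power. The image $I$ of $z$ also has the
  least size, and $zz$ acts as $z$ by Lemma~\ref{lem:aper}. Hence $zyz$ maps
  $I$ onto the whole image of $zyz$. This image is contained in $I$, and so it
  equals $I$. Thus $zyz$ permutes $I$, and by Lemma~\ref{lem:aper} the
  permutation is the identity. Therefore $zyz$, which acts as $(zyz)z$, acts
  as $z$.
\end{proof}

We call such a word $z$ \emph{absorbing} for $N$. The following lemma describes
where information can be kept while an absorbing word is read.

\begin{lemma}\label{lem:persist}
  Let $z$ be absorbing for $N$, and let $z\cdot_\kappa\sigma=\sigma$ and
  $z\cdot_\kappa\tau=\tau$. Suppose that $\sigma$ and $\tau$ agree on
  $\cone(\nu)$ and differ on $\nu$. Then, for each $y\in N$, the node $\nu$
  keeps its initial value throughout the $\kappa$-runs on $y$ from $\sigma$ and
  from $\tau$.
\end{lemma}
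\begin{proof}
  Assume that $\sigma(\nu)=0$ and $\tau(\nu)=1$. By~(M), the two runs always
  agree on $\cone(\nu)$, and the value of $\nu$ in the first never exceeds its
  value in the second. If these values were equal at some moment, they would
  remain equal during the rest of $y$ and a further copy of $z$. But
  $zy\cdot_\kappa\sigma=zyz\cdot_\kappa\sigma=\sigma$, and similarly
  $zy\cdot_\kappa\tau=\tau$. So the values are $0$ and $1$ at all times.
\end{proof}

\section{B\"uchi automata (BA)}\label{sec:BA}

We use nondeterministic B\"uchi automata with one initial state. All
transitions from a state $q$ to a state $q'$ are described by one \emph{label}
$\alpha_{qq'}\in\LTL()$, which is satisfied exactly by their letters. An
automaton is \emph{linear} (or \emph{very weak}) if each of its strongly
connected components has one state. A component is \emph{terminal} if no
transition leaves it.

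\begin{definition}[\cite{BRS09}]
  An automaton is an \emph{ALBA} if its non-terminal components are
  singletons, and all states of any one terminal component accept the language
  of a common formula
  $\rho=\G\alpha_0\wedge\bigwedge_{1\le i\le k}\G\F\alpha_i$ with $k\ge0$ and
  $\alpha_0,\dots,\alpha_k\in\LTL()$.
\end{definition}

Every linear automaton is an ALBA. The translation of~\cite{BRS09}, written
with labels in place of lists of letters, sets $\varphi(q)=\rho$ for a state of
a terminal component. For any other state it sets
\begin{equation}\label{eq:transl}
  \varphi(q)=\alpha_{qq}\U\bigvee_{q'}
  \bigl(\alpha_{qq'}\wedge\X\varphi(q')\bigr),
\end{equation}
where $q'$ ranges over the successors of $q$ other than $q$. The disjunct
$\G\alpha_{qq}$ is added if $q$ is accepting. An acyclic graph with $s$
vertices has at most $2^{s-1}$ paths starting in a given vertex. So an ALBA
with $s$ states, whose labels and formulae $\rho$ have length at most $\ell$,
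yields a LIO formula of length $O(\ell\,2^s)$.

\section{Lower bound for ALBA~$\rightarrow$~LTL}\label{sec:toLTL}

Let $n\ge1$. We use a symbol $o$ of \emph{level} $0$ and three symbols
$a_j,b_j,c_j$ of level $j$ for each $1\le j\le 2n$. The symbols are distinct
subsets of a set of $\lceil\log_2(6n+1)\rceil$ propositions. There is one more
proposition $f$, so the alphabet has $O(n)$ letters. When used as a label, a
symbol stands for the $\LTL()$ formula that describes it and does not mention
$f$. Let $\lambda_j$ be the disjunction of all symbols of level at most $j$.

The automaton $\cA_n$ is a chain of $n$ diamonds, defined as follows.
\begin{itemize}
\item For $0\le j\le 2n$, it has one state $q_j$ of level $j$ if $j$ is even,
  and two states $q_j^a,q_j^b$ of level $j$ if $j$ is odd. Each state of level
  $j$ has a loop labelled $\lambda_j$. The initial state is $q_{2n}$.
\item For each even $j<2n$ it has the transitions
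  \[
    q_{j+2}\move{a_{j+2}}q^a_{j+1}\move{a_{j+1}}q_j
    \qquad\text{and}\qquad
    q_{j+2}\move{b_{j+2}}q^b_{j+1}\move{b_{j+1}}q_j.
  \]
\item It has one further state $\acc$, which has no level and is the only
  accepting state, with $q_0\move{f}\acc$ and $\acc\move{\true}\acc$.
\end{itemize}

\begin{theorem}\label{thm:LTL}
  The automaton $\cA_n$ is linear and has $3n+2$ states. The least number of
  occurrences of $f$ in an LTL formula defining $L(\cA_n)$ is exactly $2^n$.
\end{theorem}

The translation~\eqref{eq:transl} puts two copies of $\varphi(q_j)$ into
$\varphi(q_{j+2})$, and one occurrence of $f$ into $\varphi(q_0)$. Hence it
attains the number $2^n$. For the lower bound, fix any LTL formula $\varphi$
defining $L(\cA_n)$.

The plan is as follows. At each level we pin the nodes that do not react to the
words rejected at that level, and we count the nodes that raise an alarm on an
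accepted word. At level $0$ these are occurrences of $f$. At level $2n$ there
must be at least one. In between, each diamond allows us to halve the count.

\subsection{Neutral words and quiet nodes}

Let $\bullet$ be the letter $o\cup\{f\}$, and define
\[
  W_0=\{o,\bullet\}^*,\qquad W_j=\bigl(\{a_j,b_j,c_j\}\,W_{j-1}\bigr)^*
  \quad(1\le j\le 2n).
\]
Let $N_j$ be the set of words in $W_j$ that label no path from a state of level
$j$ to $\acc$. We call these words \emph{neutral}. In particular, $N_0=o^*$.
For $j\ge1$, a nonempty word of $W_j$ starts with a letter that no state of a
lower level can read. It follows that every $N_j$ is closed under
concatenation. Directly from the transitions we also get
\begin{equation}\label{eq:neutral}
  c_jW_{j-1}\subseteq N_j
  \qquad\text{and}\qquad
  \{a_j,b_j\}N_{j-1}\subseteq N_j.
\end{equation}

For each $0\le j\le 2n$, choose a word $z_j$ absorbing for $N_j$. Define
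valuations by
\[
  \sigma_{2n+1}=\val(o^\omega),\qquad \sigma_j=z_j\cdot\sigma_{j+1}.
\]
Note that $z_j\cdot\sigma_j=\sigma_j$. A node is \emph{quiet at level $j$} if
it keeps its value throughout the free run from $\sigma_j$ on every word of
$N_j$. Let $Q_j$ be the set of these nodes, and let the pinning $\kappa_j$ be
the restriction of $\sigma_j$ to $Q_j$. By~(A), the $\kappa_j$-run from
$\sigma_j$ on a word of $N_j$ raises no alarm and equals the free run.

\begin{lemma}\label{lem:nest}
  Let $j<2n$. Every $\nu\in Q_{j+1}$ has the value $\kappa_{j+1}(\nu)$
  throughout the free run from $\sigma_j$ on any $y\in W_j$. In particular,
  $Q_{j+1}\subseteq Q_j$ and $\kappa_j$ extends $\kappa_{j+1}$.
\end{lemma}
\begin{proof}
  This run is a part of the free run from $\sigma_{j+1}$ on $c_{j+1}yz_j$. The
  latter word is in $N_{j+1}$ by~\eqref{eq:neutral}.
\end{proof}

For even $j$, a \emph{witness of level $j$} is a word
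$x\in z_jW_j\setminus N_j$. Let $\Al_j(x)$ be the set of nodes that raise an
alarm at least once in the $\kappa_j$-run from $\sigma_j$ on $x$.

\begin{lemma}\label{lem:return}
  Every witness $x$ of level $j$ satisfies
  $x\cdot_{\kappa_j}\sigma_j=\sigma_j$.
\end{lemma}
\begin{proof}
  Under $\kappa_j$, the word $z_j$ fixes $\sigma_j$. It also fixes
  $x\cdot_{\kappa_j}\sigma_j$, because $x$ starts with $z_j$. Suppose that these
  two valuations differ, and take a node $\nu$ where they differ while agreeing
  on all its proper descendants. This node is not pinned. By
  Lemma~\ref{lem:persist}, it keeps its value in all $\kappa_j$-runs from
  $\sigma_j$ on words of $N_j$. These are free runs, so $\nu\in Q_j$. Hence
  $\nu$ is pinned, a contradiction.
\end{proof}

\subsection{Halving the number of alarms}

Let $x$ be a witness of an even level $j<2n$. We extend it along each side of
the next diamond:
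\[
  \begin{aligned}
    y_a&=z_{j+1}\,a_{j+1}\,x\,z_j, &\qquad
    x_a&=z_{j+2}\,a_{j+2}\,y_a\,z_{j+1},\\
    y_b&=z_{j+1}\,b_{j+1}\,x\,z_j, &
    x_b&=z_{j+2}\,b_{j+2}\,y_b\,z_{j+1}.
  \end{aligned}
\]
Then $y_a,y_b\in W_{j+1}$, and $x_a,x_b$ are witnesses of level $j+2$. On the
other hand, $y_bz_{j+1}$ does not lead from $q^a_{j+1}$ to $\acc$, since
$z_{j+1}$ is neutral and this state can read the factor $b_{j+1}xz_j$ only by
its loop. Consequently,
\begin{equation}\label{eq:mismatch}
  z_{j+2}\,a_{j+2}\,y_b\,z_{j+1}\in N_{j+2}
  \qquad\text{and}\qquad
  z_{j+2}\,a_{j+2}\,z_{j+1}\in N_{j+2}.
\end{equation}
The same holds with $a$ and $b$ exchanged.

\begin{lemma}\label{lem:halve}
  $|\Al_{j+2}(x_a)|+|\Al_{j+2}(x_b)|\le|\Al_j(x)|$.
\end{lemma}
\begin{proof}
  In this proof, cones and closed sets are taken relative to $\kappa_{j+2}$.
  Put $\sigma=\sigma_{j+1}$ and $\tau=x\cdot\sigma_j$, and let
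  \[
    \tau_a=y_a\cdot\sigma=z_{j+1}a_{j+1}\cdot\tau,\qquad
    \tau_b=y_b\cdot\sigma=z_{j+1}b_{j+1}\cdot\tau.
  \]
  By Lemma~\ref{lem:nest} and~(A), every free run from $\sigma$ on a word of
  $W_{j+1}$ is also a $\kappa_{j+2}$-run without alarms. So we may apply~(M),
  for the pinning $\kappa_{j+2}$, to parts of such runs.

  Fix $D\in Q_{j+2}$ and let $K=\cone(D)$. These cones are pairwise disjoint.
  It therefore suffices to show that $D$ belongs to at most $|\Al_j(x)\cap K|$
  of the two sets $\Al_{j+2}(x_a)$ and $\Al_{j+2}(x_b)$. We may assume that
  $|\Al_j(x)\cap K|\le1$.

  \medskip\noindent\emph{Step 1: a condition that excludes an alarm.}
  The $\kappa_{j+2}$-run from $\sigma_{j+2}$ on $x_a$ first processes
  $y_az_{j+1}$. This is a suffix of the neutral word $c_{j+2}y_az_{j+1}$, so the
  run reaches $\tau_a$ without alarms. It then processes $z_{j+2}a_{j+2}$.
  By~\eqref{eq:mismatch}, this last word raises no alarm when it is processed
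  from $\tau_b$ or from $\sigma$. All three valuations agree on $D$. So~(M),
  applied to $K\cup\{D\}$, gives
  \begin{equation}\label{eq:sandwich}
    \text{if $\sigma\le\tau_a\le\tau_b$ on $K$, or
    $\sigma\ge\tau_a\ge\tau_b$ on $K$, then $D\notin\Al_{j+2}(x_a)$.}
  \end{equation}
  Again, the same holds with $a$ and $b$ exchanged.

  \medskip\noindent\emph{Step 2: comparing $\tau$ with $\sigma_j$.}
  If $\Al_j(x)\cap K=\emptyset$, put $P=P_0=\emptyset$. Otherwise let $B$ be the
  only element of this intersection. We assume that $\kappa_j(B)=0$. The other
  case is obtained by exchanging $0$ with $1$ and $\le$ with $\ge$ in what
  follows. Let $P\subseteq K$ be the path from $B$ up to a child of $D$. Let
  $P_0$ be the longest initial part of this path, starting at $B$, that avoids
  $Q_{j+1}$. It may be empty. Since $D\in Q_{j+1}$, the parent of each node of
  $P_0$ lies in $P_0\cup Q_{j+1}$.

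  Compare the free run and the $\kappa_j$-run from $\sigma_j$ on $x$. We claim
  that at every moment they agree on $K\setminus P_0$, and that on $P_0$ the
  values of the free run are at least those of the $\kappa_j$-run. We use
  induction along the computation.
  \begin{itemize}
  \item The runs agree on $Q_{j+1}$ by Lemma~\ref{lem:nest}. This includes all
    children of nodes of $K$ that lie outside $K$.
  \item If $B\notin Q_{j+1}$, then $B\in P_0$. The claim holds for $B$ because
    it is pinned to $0$.
  \item Any other node $\nu\in K$ raises no alarm, so both runs compute its
    value by its rule. If $\nu\in P_0$, the claim follows from monotonicity. If
    $\nu\notin P_0\cup Q_{j+1}$, then no child of $\nu$ is in $P_0$, and the
    rule has the same arguments in both runs.
  \end{itemize}
  The free run ends in $\tau$. The $\kappa_j$-run ends in $\sigma_j$ by
  Lemma~\ref{lem:return}. Hence
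  \begin{equation}\label{eq:tau}
    \tau\ge\sigma_j\text{ on }K,\qquad \tau=\sigma_j\text{ on }K\setminus P_0.
  \end{equation}

  \medskip\noindent\emph{Step 3: comparing $\tau_a$ and $\tau_b$ with $\sigma$.}
  The words $a_{j+1}z_j$ and $b_{j+1}z_j$ are in $N_{j+1}$. As $z_{j+1}$ is
  absorbing, we get
  $z_{j+1}a_{j+1}\cdot\sigma_j=z_{j+1}b_{j+1}\cdot\sigma_j=\sigma$. Both $K$ and
  $K\setminus P$ are closed, so \eqref{eq:tau} and~(M) give
  \begin{equation}\label{eq:tauab}
    \tau_a,\tau_b\ge\sigma\text{ on }K,\qquad
    \tau_a=\tau_b=\sigma\text{ on }K\setminus P.
  \end{equation}
  If the three valuations agree on all of $K$, then by~\eqref{eq:sandwich} the
  node $D$ belongs to neither of the two sets. This settles in particular the
  case $\Al_j(x)\cap K=\emptyset$.

  \medskip\noindent\emph{Step 4: comparing $\tau_a$ with $\tau_b$.}
  In the remaining case, let $C$ be the lowest node of $P$ at which $\tau_a$ or
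  $\tau_b$ differs from $\sigma$. By symmetry, assume that $\tau_a(C)=1$ and
  $\sigma(C)=0$. The three valuations agree on $\cone(C)$ and are fixed by
  $z_{j+1}$. By Lemma~\ref{lem:persist}, on every word of $N_{j+1}$ the node $C$
  keeps the value $0$ in the run from $\sigma$, and the value $1$ in the run
  from $\tau_a$. The first fact means that $C\in Q_{j+1}$. Therefore
  $P_0\subseteq\cone(C)$.

  Put $H=K\setminus\cone(C)$ and $\tau'=z_j\cdot\tau_a$. The word $z_j$ is a
  suffix of the word $z_{j+1}b_{j+1}z_j\in N_{j+1}$, so \eqref{eq:tauab} and~(M)
  give $\tau'\ge z_j\cdot\sigma=\sigma_j$ on $K$. Together
  with~\eqref{eq:tau}, this yields $\tau\le\tau'$ on $H$.

  Now process $z_{j+1}b_{j+1}$ from $\tau$ and from $\tau'$. The first run ends
  in $\tau_b$. The second is the final part of the run from $\tau_a$ on
  $z_{j+1}b_{j+1}z_j$. Hence it gives $C$ the value $1$ at all times, and it
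  ends in $\tau_a$ because $z_{j+1}$ is absorbing. The inequality between the
  two runs on $H$ is preserved in every step. At $C$ this is trivial. Every
  other node of $H$ has a monotone rule, and each of its children is in $H$ or
  is pinned by $\kappa_{j+2}$. We conclude that $\tau_b\le\tau_a$ on $H$.

  Since $\tau_a=\tau_b$ on $\cone(C)$, we have $\sigma\le\tau_b\le\tau_a$ on
  $K$. By the symmetric form of~\eqref{eq:sandwich},
  $D\notin\Al_{j+2}(x_b)$. So $D$ belongs to at most one of the two sets, as
  required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LTL}]
  Let $f$ occur $t$ times in $\varphi$. The word $z_0\bullet$ is a witness of
  level $0$. All leaves labelled $f$ belong to $Q_0$, because $N_0=o^*$ and
  $z_0$ is nonempty. Every other node has the same rule for $\bullet$ as for
  $o$. So the $\kappa_0$-runs from $\sigma_0$ on $z_0\bullet$ and on $z_0o$
  consist of the same valuations, and propose the same values except at these
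  leaves. The second run raises no alarm. Hence $|\Al_0(z_0\bullet)|\le t$.

  Apply Lemma~\ref{lem:halve} $n$ times, each time keeping a witness with the
  smaller number of alarms. We obtain a witness $x$ of level $2n$ with
  $|\Al_{2n}(x)|\le t/2^n$. If $t<2^n$, then this set is empty. By~(A) and
  Lemma~\ref{lem:return} we then have $x\cdot\sigma_{2n}=\sigma_{2n}$, that is,
  \[
    \val(x\,z_{2n}\,o^\omega)=\val(z_{2n}\,o^\omega).
  \]
  This is impossible, since $\cA_n$ accepts the first word and rejects the
  second.
\end{proof}

The only property of the operators used in the proof is that they have
monotone rules. The theorem therefore remains true if \emph{release} and
\emph{weak until} are added as primitives.

\section{Lower bound for ALBA~$\rightarrow$~LIO over two letters}
\label{sec:toLIO}

We now use a single proposition $p$, and write $0$ and $1$ for the letters
$\emptyset$ and $\{p\}$. Three symbols $a,b,c$ are represented by the
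\emph{codes}
\[
  \code{a}=001011,\qquad\code{b}=001101,\qquad\code{c}=001111.
\]
Each code ends with $1$ and contains $00$ only at its beginning, so occurrences
of codes never overlap. The \emph{trace} of an infinite word is the sequence of
symbols whose codes occur in it, listed from left to right. We write
$u\sqsubseteq v$ if $u$ is a scattered subword of $v$. Let
\[
  E_n=\bigl(c\,\{ab,ba\}\bigr)^n\,c.
\]

The finite language $E_n$ has an obvious acyclic automaton with $4n+2$ states,
$5n+1$ transitions, and one final state. Put a loop labelled $\true$ on each of
its states. Then replace each original transition by a path that spells the
corresponding code through five new states, and make the final state accepting.
The resulting automaton $\cB_n$ accepts exactly the words whose trace has a
scattered subword in $E_n$.

\begin{theorem}\label{thm:LIO}
  For $n\ge1$, the automaton $\cB_n$ is linear and has $29n+7$ states, and its
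  language is defined by an LTL formula of length $O(n)$. Every LIO formula
  defining $L(\cB_n)$ contains at least $2^n$ occurrences of $\uU$.
\end{theorem}

We start with the short LTL formula. Let $\pi_a,\pi_b,\pi_c$ be formulae of
constant length saying that the respective code starts at the current position.
Put $\pi=\pi_a\vee\pi_b$ and
\begin{align*}
  \chi&=\bigl(\pi_a\wedge\X(\neg\pi\U\pi_b)\bigr)\vee
        \bigl(\pi_b\wedge\X(\neg\pi\U\pi_a)\bigr),\\
  \theta_0&=\F\pi_c,\\
  \theta_{k+1}&=\F\Bigl(\pi_c\wedge\X\F\bigl(\chi\wedge
        \X(\neg\pi\U(\pi\wedge\X\theta_k))\bigr)\Bigr).
\end{align*}
A sequence of symbols contains both $a$ and $b$ iff it contains an $a$ and a
$b$, in either order, with only symbols $c$ between them. By induction,
$\theta_k$ says that the trace has a subword in $E_k$. Clearly
$|\theta_n|=O(n)$.

\medskip
For the lower bound, let $\varphi_0$ be a LIO formula defining $L(\cB_n)$. We
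consider only words in which both letters occur infinitely often. On these
words, $\F\alpha$ and $\G\alpha$ have constant truth values for each
$\alpha\in\LTL()$. Working from the leaves upwards, we can thus replace every
$\LTL(\F,\G)$ subformula of $\varphi_0$ by an $\LTL()$ formula. Let $\varphi_1$
be the result, and put $\varphi=\true\U\varphi_1$. Since $L(\cB_n)$ is closed
under adding finite prefixes, $\varphi$ still agrees with $L(\cB_n)$ on the
words considered. It is built from $\LTL()$ formulae by $\vee$, $\wedge$, $\X$,
and $\alpha\U(\cdot)$ with $\alpha\in\LTL()$.

Call a node $\alpha\U\psi$ of $\varphi$ \emph{global} if both letters satisfy
$\alpha$. A global node that holds on a suffix of a word holds on the whole
word. Let $m=|\varphi|$ and $g=(01)^{2m}$. For $u=e_1\dots e_k\in\{a,b,c\}^*$,
define
\[
  \enc(u)=g\code{e_1}\,g\code{e_2}\cdots g\code{e_k}\,(01)^\omega.
\]
This word starts with $g$ and has trace $u$. Let $T(u)$ be the set of global
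nodes that hold on $\enc(u)$. We have $T(u)\subseteq T(wu)$ for all
$u,w\in\{a,b,c\}^*$.

\begin{lemma}\label{lem:trace}
  Let $u,v,w\in\{a,b,c\}^*$ and $\nu\in T(wu)\setminus T(wv)$. There is a node
  $\mu\in T(u)$ in the subtree of $\nu$ such that the path from $\nu$ to $\mu$,
  including both ends, avoids $T(v)$.
\end{lemma}
\begin{proof}
  Write $\enc(wu)=r\,\enc(u)$ and $\enc(wv)=r\,\enc(v)$, and let $\ell=|r|$.
  The two words have the common prefix $rg$. Call a pair $(\psi,i)$ a
  \emph{difference} if the node $\psi$ holds at position $i$ of the first word
  and fails at position $i$ of the second. If $(\psi,i)$ is a difference and
  $i<|rg|$, then $\psi\notin\LTL()$, and we can step to another difference.
  \begin{itemize}
  \item If $\psi$ is a conjunction or a disjunction, then $(\psi',i)$ is a
    difference for one of its children $\psi'$.
  \item If $\psi=\X\psi'$, then $(\psi',i+1)$ is a difference.
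  \item If $\psi=\alpha\U\psi'$, then either $(\psi',i)$ is a difference, or the
    letter at position $i$ satisfies $\alpha$ and $(\psi,i+1)$ is a difference.
  \end{itemize}
  Follow such steps from $(\nu,0)$ until position $\ell+2m$ is reached. At most
  $m-1$ steps descend in the tree. So for some $k<m$, the factor $01$ starting
  at position $i=\ell+2k$ is crossed by two consecutive steps that stay at one
  node $\mu$. This node is global. It holds at position $i\ge\ell$ of the first
  word, and hence $\mu\in T(u)$.

  Each global node on the path from $\nu$ to $\mu$ fails in the second word at
  some position not exceeding $i$. It therefore fails at $i$. The suffixes of
  the second word at $\ell$ and at $i$ have the forms $(01)^{2m}t$ and
  $(01)^{2m-k}t$, with the same infinite word $t$. By Lemma~\ref{lem:aper} they
  satisfy the same subformulae. So none of these nodes is in $T(v)$.
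\end{proof}

In particular, $T(u)\subseteq T(v)$ implies $T(wu)\subseteq T(wv)$. Taking
$v=eu$ for a symbol $e$, we see that inserting a symbol anywhere in a word can
only enlarge $T$. Thus
\begin{equation}\label{eq:subword}
  u\sqsubseteq v\quad\text{implies}\quad T(u)\subseteq T(v).
\end{equation}

Let $\Delta(u,v)$ be the set of nodes in $T(u)\setminus T(v)$ that have no
proper ancestor in $T(u)\cup T(v)$. The subtrees of its elements are pairwise
disjoint. Enlarging $T(v)$ can only shrink $\Delta(u,v)$.

\begin{lemma}\label{lem:delta}
  The subtree of each $\nu\in\Delta(wu,wv)$ contains an element of
  $\Delta(u,v)$. In particular, $|\Delta(wu,wv)|\le|\Delta(u,v)|$.
\end{lemma}
\begin{proof}
  Take $\mu$ from Lemma~\ref{lem:trace}, and let $\mu'$ be the highest node of
  $T(u)$ on the path from $\nu$ to $\mu$. This path avoids $T(v)$. The proper
  ancestors of $\nu$ avoid $T(wu)\cup T(wv)$, which contains $T(u)\cup T(v)$.
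  Hence $\mu'\in\Delta(u,v)$.
\end{proof}

Call $v$ \emph{saturated} if $T(av)=T(bv)=T(v)$. For any $v$ there is a word
$y\in\{a,b\}^*$ such that $yv$ is saturated: choose $y$ that maximizes
$|T(yv)|$.

\begin{lemma}\label{lem:split}
  If $v$ is saturated and $u\sqsubseteq cv$, then
  $|\Delta(au,bcv)|+|\Delta(bu,acv)|\le|\Delta(u,v)|$.
\end{lemma}
\begin{proof}
  Write $\Delta_a=\Delta(au,bcv)$ and $\Delta_b=\Delta(bu,acv)$. Since
  $T(av)=T(v)\subseteq T(bcv)$, we have $\Delta_a\subseteq\Delta(au,av)$. By
  Lemma~\ref{lem:delta}, the subtree of each element of $\Delta_a$ meets
  $\Delta(u,v)$. The same holds for $\Delta_b$.

  From $bu\sqsubseteq bcv$ and~\eqref{eq:subword} we get
  $\Delta_b\subseteq T(bcv)$. So no element of $\Delta_b$ is equal to, or an
  ancestor of, an element of $\Delta_a$. The symmetric statement holds too.
  Hence we have $|\Delta_a|+|\Delta_b|$ pairwise disjoint subtrees, each of
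  which meets $\Delta(u,v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LIO}]
  Only the lower bound remains. For $0\le k\le n$ we construct words $u_k\in
  E_k$ and $v_k$ such that
  \begin{enumerate}
  \item $v_k$ is saturated and $u_k\sqsubseteq cv_k$,
  \item $v_k$ has no subword in $E_k$,
  \item $|\Delta(u_k,v_k)|\le 2^{-k}|\Delta(u_0,v_0)|$.
  \end{enumerate}
  Let $u_0=c$, and let $v_0$ be a saturated word in $\{a,b\}^*$. Suppose that
  $u_k$ and $v_k$ are given. By Lemma~\ref{lem:split} we may assume that
  $|\Delta(au_k,bcv_k)|\le\frac12|\Delta(u_k,v_k)|$, exchanging $a$ and $b$ in
  this step if necessary. Put
  \[
    u_{k+1}=cb\,a\,u_k,\qquad v_{k+1}=y\,ba\,cb\,bc\,v_k,
  \]
  where $y\in\{a,b\}^*$ is chosen to make $v_{k+1}$ saturated. Then
  $u_{k+1}\in E_{k+1}$, and Condition~1 follows from $u_k\sqsubseteq cv_k$.

  Suppose that $v_{k+1}$ has a subword $cww'$ with $w\in\{ab,ba\}$ and
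  $w'\in E_k$. The word $w'$ starts with $c$ and is not a subword of $v_k$. So
  the first two symbols $c$ of $cww'$ are matched with the two symbols $c$
  preceding $v_k$. Only $bb$ lies between them, which leaves no room for $w$.
  This proves Condition~2.

  Finally, \eqref{eq:subword} and Lemma~\ref{lem:delta} give
  \[
    |\Delta(u_{k+1},v_{k+1})|\le|\Delta(cb\,au_k,\;cb\,bcv_k)|
    \le|\Delta(au_k,bcv_k)|,
  \]
  which proves Condition~3.

  The automaton $\cB_n$ accepts $\enc(u_n)$ and rejects $\enc(v_n)$. So the root
  of $\varphi$, which is global, belongs to $\Delta(u_n,v_n)$. By Condition~3,
  $|\Delta(u_0,v_0)|\ge2^n\ge2$. The elements of this set have disjoint
  subtrees, so none of them is the root. They are therefore occurrences of
  $\uU$ in $\varphi_1$, and thus also in $\varphi_0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Consider ALBA with at most $s$ states whose labels and terminal formulae have
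length at most $s^2$. By Theorem~\ref{thm:LTL} and the translation
of~\cite{BRS09}, the worst-case length of a shortest equivalent formula is
$2^{\Theta(s)}$, both in LIO and in full LTL. The automata giving the lower
bound are linear, and their only accepting state is a sink that accepts every
word. So the bound applies to every class in the hierarchy of~\cite{BRS09},
including weak and terminal automata. Theorem~\ref{thm:LIO} shows that LIO
needs exponential length even over one proposition, and even for properties
that have short LTL formulae. Neither bound applies when subformulae are
shared, since~\eqref{eq:transl} then has polynomial size.

Three questions remain open. The base of the exponential lies between $2^{1/3}$
and $2$, and we do not know its value. We do not know whether the bound for
full LTL holds over a fixed alphabet. Finally, our proof needs monotone rules
that are evaluated in one direction, so it does not cover LTL with past
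modalities or with bi-implication as a primitive.

\end{document}
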